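\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{in}}
\newcommand{\dout}{d_{out}}
\newcommand{\dBL}{d_{BL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The inductive bias of infinite-depth ResNets\\ is the information bottleneck}
\author{Claude}
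\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the minimum weight norm of a deep \textit{nonlinear} ResNet on data with many i.i.d.\ components. In the hyperparameter limit where linear ResNets minimize rank, the rescaled cost converges to a universal constant times the mutual information between input and output. Minimizing the population loss with weight decay therefore solves the information bottleneck problem. A non-asymptotic form of the lower bound holds for all hyperparameters and without independence. It implies that minimum-norm ResNets need $e^{\Omega(d)}$ samples to learn the identity map on $\R^d$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Weight decay steers a network towards the functions that its architecture can express with small weights. For an architecture $f_\theta$, this preference is summarized by the representation cost\footnote{This cost governs the global minimizers of the regularized loss. We make no claim about which minimizers gradient descent finds.}
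\begin{align*}
\mathrm{cost}(f)=\inf\{\|\theta\|^2 : f_\theta\equiv f\}\,.
\end{align*}
The cost has an explicit description for shallow ReLU networks \cite{savarese}. For deeper networks it has structural properties, such as being a power of a quasi-seminorm \cite{ongie}, but the main explicit results concern infinite depth, where it behaves like a rank.

Our starting point is the analysis of ResNets \cite{he} by Boix-Adser\`a \cite{boix}, who weights the penalty on the residual blocks by a factor $\lambda$ relative to the embedding and unembedding. In an infinitely deep linear ResNet with two-layer blocks, each singular value $s>\lambda$ then costs $\lambda(1+\log(s/\lambda))$. In a ReLU ResNet, as $\lambda\to0$, the cost divided by $\lambda\log(1/\lambda)$ lies between the Jacobian rank of the function and its bottleneck rank, the least $k$ for which it factors through $\R^k$. These two ranks were introduced by Jacot \cite{jacot1,jacot2}, who proved the corresponding bounds for fully-connected networks.

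The rank description requires exact representation in a fixed dimension, and it is fragile. A single real number can encode many others to finite precision, so functions of bottleneck rank one fit every finite dataset \cite{jacot1} and approximate every function in probability. Rank therefore leaves open the situation in which networks are normally used:

\begin{center}
\textit{What does a deep ResNet minimize when the dimension is large and the fit is approximate?}
\end{center}

We show that it minimizes mutual information. The information bottleneck principle \cite{tpb} asks for a representation $T$ of the input $X$ that makes $I(X;T)$ small while keeping $I(T;Y)$ large for the label $Y$. It was proposed as an explanation of deep learning in \cite{tz,st}, and \cite{jacot2} suggests that it may be related to the bottleneck rank. The proposal has been disputed \cite{saxe}, in part because a deterministic network has no evident reason to limit $I(X;T)$. Existing analyses therefore commonly inject noise into the weights \cite{achille} or the activations \cite{goldfeld}. Our networks are deterministic, and weight decay is their only regularizer. A different link between weight norm and bits appears in \cite{musat}, for looped networks with finite-precision weights. There the norm measures the length of a program, whereas here it measures what the output reveals about the input.

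In Section~\ref{sec:info}, we prove that the cost of every ResNet bounds the information that it transmits at resolution $\lambda$, with a sharp constant. In Section~\ref{sec:main}, we prove our main result. On many independent copies of any task, the cost per copy, divided by $\lambda$, converges as $\lambda\to0$ to $\kappa$ times the mutual information. The constant $\kappa\in[1,2]$ is the same for all tasks. We do not determine its value, but it only rescales the strength of the weight decay. In Section~\ref{sec:general}, we give two-sided entropy bounds without independence or limits, and derive an exponential lower bound on sample complexity.

For practice, these results have two sides. They give a mechanism by which ordinary weight decay produces compression. They also show that a minimum-norm ResNet trained on $N$ examples transmits only about as much information as a table with $N$ entries. When trained ResNets generalize on tasks with high-dimensional outputs, global minimization of the weight norm cannot be the reason.

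\section{The cost of a residual network bounds the information that it transmits}\label{sec:info}

Throughout, logarithms are natural, $\sigma(t)=\max(0,t)$, and $\|\cdot\|_*$ is the nuclear norm. We write $G$ for a standard Gaussian vector of the appropriate dimension, independent of everything else. An FPLF is a continuous piecewise linear function with finitely many pieces.

\paragraph{Architecture} We use the ResNet of \cite{boix} with depth-2 blocks, which are the MLP blocks of a transformer. A network of depth $L$ and width $n$ computes $f_\theta:\R^{\din}\to\R^{\dout}$ by
\begin{align*}
z_0=W_ex+b_e,\qquad z_\ell=z_{\ell-1}+W_{\ell,2}\,\sigma(W_{\ell,1}z_{\ell-1}+b_{\ell,1})+b_{\ell,2},\qquad f_\theta(x)=W_uz_L+b_u\,,
\end{align*}
where $z_\ell\in\R^n$ and $W_{\ell,j}\in\R^{n\times n}$.

\paragraph{Cost of network} As in \cite{boix}, the biases are not penalized, and for $\lambda>0$ we set
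\begin{align*}
C_\lambda(\theta)=\frac12\|W_e\|_F^2+\frac12\|W_u\|_F^2+\frac\lambda2\sum_{\ell\in[L],\,j\in[2]}\|W_{\ell,j}\|_F^2\,.
\end{align*}
Standard weight decay is $\lambda=1$. Unless stated otherwise, infima over $\theta$ range over all depths and widths. Since networks can be padded with zeros, this is the same as letting $L,n\to\infty$. We write $c(f)=\inf\{C_1(\theta):f_\theta\equiv f\}$.

Dividing $b_u$ by $\lambda$, and dividing $W_e$, $W_u$ and all other biases by $\sqrt\lambda$, gives a network $\theta'$ with
\begin{align}\label{eq:rescale}
f_{\theta'}=f_\theta/\lambda\qquad\text{and}\qquad C_1(\theta')=C_\lambda(\theta)/\lambda\,.
\end{align}
So the least $C_\lambda$-cost of $f$ is $\lambda\,c(f/\lambda)$. Taking $\lambda$ small amounts to standard weight decay with large outputs.

\begin{theorem}[Information inequality]\label{thm:info}
For any network $\theta$, any $\lambda>0$, and any random input $X$ with $\Cov(X)\preceq\Id$,
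\begin{align}\label{eq:info}
I(X;f_\theta(X)+\lambda G)\le C_\lambda(\theta)/\lambda\,.
\end{align}
More generally, if $X$ has any finite covariance $\Sigma$, then
\begin{align}\label{eq:info-general}
I(X;f_\theta(X)+G)\le C_1(\theta)-\frac12\|W_e\|_F^2+\frac12\log\det(\Id+W_e\Sigma W_e^\top)\,.
\end{align}
\end{theorem}

We prove this in Section~\ref{sec:info-proof}. The noise is not part of the network, and only sets the resolution at which the output is read. The constant in \eqref{eq:info} is sharp. Indeed, let $X$ be uniform on the unit cube and let $f_\theta(x)=Ax$ on the cube. The left side is $\rank(A)\log(1/\lambda)+O(1)$. So is the right side for the optimal linear ResNet of \cite{boix}, which a ReLU network with large biases reproduces on the cube. The rank term in \cite{boix} thus counts the information in the output at resolution $\lambda$.

The theorem also has a geometric form, which involves no dimensions.

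\begin{corollary}[Covering the image]\label{cor:cover}
The image of the unit ball under $f_\theta$ is covered by $M$ closed balls of radius $2\lambda$, where $\log M\le\frac43C_\lambda(\theta)/\lambda+2$.
\end{corollary}
\begin{proof}
By \eqref{eq:rescale}, assume $\lambda=1$. A maximal separated set yields a cover, so it suffices to bound the number $M\ge2$ of points $x_1,\dots,x_M$ in the unit ball whose images are pairwise more than $2$ apart. Let $t=\sqrt{2\log M}$, and let $X$ be uniform on the points $tx_i$. The function $\tilde f(x)=tf_\theta(x/t)$ is computed with the same weight matrices as $f_\theta$. If $p_i$ is the density of $\tilde f(tx_i)+G$, then $\int\sqrt{p_ip_j}\le e^{-(2t)^2/8}=1/M$ for $i\ne j$. Jensen's inequality gives the pairwise bound (cf.\ \cite{kt})
\begin{align*}
\log M-I(X;\tilde f(X)+G)=\frac1M\sum_i\int p_i\log\sum_j\frac{p_j}{p_i}\le\frac2M\sum_i\log\sum_j\int\sqrt{p_ip_j}\le2\log2\,.
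\end{align*}
On the other hand, $\log(1+s^2)\le s$ for $s\ge0$ and $\tr\Sigma\le t^2$, so
\begin{align*}
\frac12\log\det(\Id+W_e\Sigma W_e^\top)\le\frac12\|W_e\Sigma^{1/2}\|_*\le\frac t2\|W_e\|_F\le\frac12\|W_e\|_F^2+\frac14\log M\,.
\end{align*}
Now \eqref{eq:info-general} gives $\frac34\log M\le C_1(\theta)+2\log2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}\label{sec:info-proof}

For a random vector $Z$ with finite second moment, let $\cI(Z)=I(Z;Z+G)=h(Z+G)-h(G)$, where $h$ is differential entropy. Then $I(X;f_\theta(X)+G)=\cI(f_\theta(X))$. We follow $\cI$ through the layers, using the entropic Kneser--Poulsen theorem of Aishwarya and Li.

\begin{proposition}[Theorem 1.7 of \cite{al}]\label{prop:kp}
If $T:\R^n\to\R^n$ is $1$-Lipschitz, then $h(T(Z)+G)\le h(Z+G)$ for every random vector $Z$.
\end{proposition}

Appending zero coordinates does not change $\cI$. Hence $\cI(T(Z))\le\cI(Z)$ also for $1$-Lipschitz maps between spaces of different dimensions. We need a version for maps that expand some directions.

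\begin{lemma}\label{lem:expand}
Let $S\succeq\Id$ be symmetric, and suppose that $\|T(z)-T(z')\|\le\|S(z-z')\|$ for all $z,z'$. Then $\cI(T(Z))\le\cI(Z)+\log\det S$.
\end{lemma}
\begin{proof}
The map $T\circ S^{-1}$ is $1$-Lipschitz, so $\cI(T(Z))\le\cI(SZ)$. Since $S^2\succeq\Id$, the vector $SG$ is distributed as $G$ plus an independent Gaussian vector. Adding independent noise does not decrease entropy, so $h(SZ+G)\le h(SZ+SG)=h(Z+G)+\log\det S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We use repeatedly that $\log\det(\Id+W^\top W)=\log\det(\Id+WW^\top)\le\|W\|_F^2$. Gaussians maximize entropy for a given covariance, so $\cI(z_0)\le\frac12\log\det(\Id+W_e\Sigma W_e^\top)$. Split block $\ell$ into the two maps
\begin{align*}
z\mapsto(z,\sigma(W_{\ell,1}z+b_{\ell,1}))\qquad\text{and}\qquad(z,u)\mapsto z+W_{\ell,2}u+b_{\ell,2}\,.
\end{align*}
Lemma~\ref{lem:expand} applies to the first with $S^2=\Id+W_{\ell,1}^\top W_{\ell,1}$. The second has linear part $B=[\Id\ \ W_{\ell,2}]$, and $BB^\top=\Id+W_{\ell,2}W_{\ell,2}^\top\succeq\Id$. So the lemma applies to it with $S^2$ equal to $B^\top B$ plus the orthogonal projection onto $\ker B$, and then $\det S^2=\det BB^\top$. Therefore
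\begin{align*}
\cI(z_\ell)\le\cI(z_{\ell-1})+\frac12\|W_{\ell,1}\|_F^2+\frac12\|W_{\ell,2}\|_F^2\,.
\end{align*}
Finally, the lemma with $S^2=\Id+W_u^\top W_u$ gives $\cI(f_\theta(X))\le\cI(z_L)+\frac12\|W_u\|_F^2$. Summing proves \eqref{eq:info-general}. If $\Sigma\preceq\Id$, its right side is at most $C_1(\theta)$, and \eqref{eq:rescale} gives \eqref{eq:info}.
\end{proof}

The proof of \eqref{eq:info-general} works for any $1$-Lipschitz activation, and bounds the information in every hidden state as well.

\section{In high dimension, the cost is proportional to mutual information}\label{sec:main}

We now model high-dimensional data as in Shannon's theory. The input consists of $m$ independent components $X_1,\dots,X_m\in\R^{\din}$, each with a law $P$ of finite second moment. The network sees all of them and outputs one prediction in $\R^{\dout}$ for each. The cost is invariant under rotations, so the components need not be aligned with the coordinate axes.

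\paragraph{Cost of an input-output law} For $F:(\R^{\din})^m\to(\R^{\dout})^m$, let $Q_F$ be the law of $(X_U,F(X_1,\dots,X_m)_U)$, where $U$ is uniform on $[m]$. This law determines every expected loss that is averaged over the components. Although $F$ is deterministic, $Q_F$ can be noisy, because each output depends on the other inputs too. Prescribing such a law is the averaged form of empirical coordination \cite{cpc}.

Let $(X,Z)\in\R^{\din}\times\R^{\dout}$ have any law $Q$ with $X\sim P$. Let $\dBL(Q,Q')$ be the supremum of $|\E_Q\varphi-\E_{Q'}\varphi|$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$, which metrizes weak convergence. The cost of $Q$ per component is
\begin{align*}
\bar c_\lambda(Q)=\lim_{\eps\to0}\,\lim_{m\to\infty}\,\frac1m\inf\{C_\lambda(\theta):\dBL(Q_{f_\theta},Q)<\eps\}\,.
\end{align*}
The outer limit is monotone. The inner limit exists and equals the infimum over $m$, because a network for $m_0$ components can be run $\lfloor m/m_0\rfloor$ times in parallel, with zero output on the remaining components. In particular, the inner limit is approached by networks of bounded depth and width $O(m)$.

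\begin{theorem}[Cost is proportional to mutual information]\label{thm:main}
There is a universal constant $\kappa\in[1,2]$ such that, for all $\din,\dout$ and every law $Q$ of $(X,Z)$ with $\E\|X\|^2<\infty$,
\begin{align}\label{eq:main}
\lim_{\lambda\to0}\frac{\bar c_\lambda(Q)}{\lambda}=\kappa\,I(X;Z)\,.
\end{align}
Moreover, if $\Cov(X)\preceq\Id$, then for every $\lambda>0$,
\begin{align}\label{eq:main-fixed}
I(X;Z+\lambda G)\le\frac{\bar c_\lambda(Q)}{\lambda}\le\kappa\,I(X;Z)\,.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:main-proof}. For a classifier $Z=g(X)$, the limit is $\kappa$ times the Shannon entropy of the predicted class, whatever the shape of the decision boundary. For regularized risk minimization, we obtain the following.

\begin{corollary}[Weight decay solves the information bottleneck]\label{cor:ib}
Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, with $\E\|X\|^2<\infty$. Let $\cL$ be either the squared loss $\|z-y\|^2$, with $\E\|Y\|^2<\infty$, or the cross-entropy loss $\log\sum_je^{z_j}-z_y$, with $Y\in[\dout]$. For every $\beta>0$,
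\begin{align}\label{eq:ib}
\lim_{\lambda\to0}\lim_{m\to\infty}\frac1m\inf_\theta\Big\{\sum_{i=1}^m\E\,\cL\big(f_\theta(X_1,\dots,X_m)_i,Y_i\big)+\frac\beta\lambda C_\lambda(\theta)\Big\}=\inf_Z\big\{\E\,\cL(Z,Y)+\kappa\beta\,I(X;Z)\big\}\,,
\end{align}
where $Z$ ranges over random vectors that are independent of $Y$ given $X$. Along any sequence of networks that attains the left side with $\lambda\to0$, every weak limit point of $Q_{f_\theta}$ minimizes the right side. For cross-entropy, the right side is the information bottleneck objective of \cite{tpb},
\begin{align}\label{eq:tishby}
H(Y)+\inf_{T\,:\;Y\to X\to T}\big\{\kappa\beta\,I(X;T)-I(T;Y)\big\}\,.
\end{align}
\end{corollary}

The derivation is given in Appendix~\ref{app:ib}. As an example, let $X$ be standard Gaussian and $Y=AX$, with the squared loss. Put $\nu^2=\kappa\beta/2$. By reverse water-filling \cite[Chapter 10]{ct}, the right side of \eqref{eq:ib} equals
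\begin{align*}
\sum_i\min(\sigma_i(A),\nu)^2+\kappa\beta\sum_{i:\,\sigma_i(A)>\nu}\log\frac{\sigma_i(A)}{\nu}\,,
\end{align*}
where $\sigma_i(A)$ are the singular values. The second sum resembles the linear cost in \cite{boix}, with the accuracy $\nu$ in place of $\lambda$. The term $\rank(A)\log(1/\lambda)$ has disappeared, because a nonlinear network can amplify many components in one coordinate.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

We think of $c(tf)$ as the cost of computing $f$ with gain $t$. Any fixed computation is almost free at small gain, so only amplification is expensive. We will define $\kappa$ as the cost of amplifying random bits, and then reduce every task to this one and back. The first step is a set of rules for combining networks. A \emph{plain network} with matrices $V_1,\dots,V_k$ is a function $x\mapsto V_k\sigma(\cdots\sigma(V_1x+b_1)\cdots)+b_k$. Every FPLF is a plain network, by Theorem~2.1 of \cite{arora}. We write $(f\times g)(x,y)=(f(x),g(y))$.

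\begin{lemma}\label{lem:rules}
Let $f,g$ be FPLFs and let $s,t>0$.
\begin{enumerate}
\item[(a)] $c(tf)$ is non-decreasing in $t$, and $x\mapsto sf(x/s)$ has the same cost as $f$. Composing $f$ with affine isometries of its input or output space, or fixing some of its inputs, does not increase its cost.
\item[(b)] $c(f\times g)\le c(f)+c(g)$.
\item[(c)] $c(\frac{st}{2}\,g\circ f)\le c(sf)+c(tg)$.
\item[(d)] If $f$ is a plain network with matrices $V_1,\dots,V_k$, then $c(tf)\le k\,(t\prod_i\|V_i\|_*)^{1/k}$. In particular, $c(tf)\to0$ as $t\to0$ for every FPLF.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), shrink the unembedding, multiply all biases by $s$, or absorb the isometries and fixed inputs into the embedding and unembedding. For (b), use block-diagonal weights.

For (c), run a network for $f$ and then a network for $g$, on disjoint sets of coordinates. Let $y=W_uz+b_u$ be the output of the first, and let $(W_e',b_e')$ be the embedding of the second. Replace these two layers by one residual block that writes
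\begin{align*}
\tfrac1{\sqrt2}W_e'\big(\sigma(y/\sqrt2)-\sigma(-y/\sqrt2)\big)+b_e'=W_e'(y/2)+b_e'
\end{align*}
to the second set of coordinates. Its matrices have squared norms $\|W_u\|_F^2$ and $\|W_e'\|_F^2$, so $c(g\circ(f/2))\le c(f)+c(g)$. Apply this to $sf$ and to $y\mapsto\frac{st}2g(2y/s)$, which has cost $c(tg)$ by (a).

For (d), we may assume that no $V_i$ vanishes. By homogeneity, $tf$ is a plain network whose matrices $V_i'$ all have nuclear norm $(t\prod_i\|V_i\|_*)^{1/k}$, with some biases $b_i'$. Use the SVD to write $V_i'=B_iA_i$ with $\|A_i\|_F^2=\|B_i\|_F^2=\|V_i'\|_*$. Divide the residual stream into $k$ registers. The embedding writes $r_1=A_1x$, block $i$ writes $r_{i+1}=A_{i+1}\sigma(B_ir_i+b_i')$, and the unembedding returns $B_kr_k+b_k'$. The cost is $\sum_i\|V_i'\|_*$.
\end{proof}

Next, a lookup table has only logarithmic cost. The construction combines interpolation along a single direction \cite{zhang} with the amplifying layers of \cite{boix}.

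\begin{lemma}\label{lem:table}
Let $x_1,\dots,x_N\in\R^{\din}$, and let $y_1,\dots,y_N\in\R^{\dout}$ have norm at most $K$. Suppose that, for some unit vector $w$, the numbers $\langle w,x_i\rangle$ are pairwise at least $\gamma$ apart. Let $a>0$ and $B=\max(1,4aNK\sqrt{\dout}/\gamma)$. For every $L\ge2$ and $n\ge\max(N,\dout+1)$, there is a network with $f_\theta(x_i)=ay_i$ for all $i$ and
\begin{align*}
C_1(\theta)\le2+(L-1)(B^{1/(L-1)}-1)\,.
\end{align*}
This is at most $3+\log B$ for large $L$, and at most $2+2\log B$ if $L\ge1+\log B$. If the $x_i$ are pairwise at least $\Delta$ apart, then one can take $\gamma=\Delta/(N^2\sqrt{\din})$.
\end{lemma}
\begin{proof}
Order the points so that $u_i=\langle w,x_i-x_1\rangle$ is increasing. The linear interpolant of the pairs $(u_i,y_i)$ has slopes of norm at most $2K/\gamma$. So it can be written as $y_1+\sum_{j<N}v_j\sigma(u-u_j)$ with $\|v_j\|\le4K/\gamma$.

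The embedding writes $u=\langle w,x-x_1\rangle$ to one coordinate. Each of the first $L-1$ blocks applies $u\mapsto u+\tau\sigma(\tau u)$ at cost $\tau^2=B^{1/(L-1)}-1$, after which the coordinate holds $Bu$ if $u\ge0$. The last block has neurons $\sigma((Bu-Bu_j)/\sqrt N)$, which write to $\dout$ further coordinates with weights $a\sqrt{N\dout}\,v_j/B$. The unembedding divides these coordinates by $\sqrt{\dout}$ and adds $ay_1$. The matrices $W_e,W_{L,1},W_{L,2},W_u$ all have Frobenius norm at most $1$, which proves the bound. The estimate for $L\ge1+\log B$ uses $e^s-1\le2s$ on $[0,1]$.

For the last claim, a uniformly random unit vector satisfies $\Pr(|\langle w,x\rangle|<s\|x\|)\le s\sqrt{\din}$. Take a union bound over the differences $x_i-x_j$.
\end{proof}

We can now define the constant.

\begin{definition}\label{def:kappa}
An FPLF $T:\R^k\to\R^k$ is a $(k,\delta)$-copier if, for $S$ uniform on $\{0,1\}^k$, the expected number of indices $i$ with $T(S)_i\ne S_i$ is at most $\delta k$. Set
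\begin{align*}
\kappa(a,\delta)=\inf\Big\{\frac{c(aT)}{k\log2}:k\ge1,\ T\text{ is a }(k,\delta)\text{-copier}\Big\},\qquad\kappa=\sup_{a,\delta>0}\kappa(a,\delta)\,.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:kappa}
We have $1\le\kappa\le2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:table} to the identity on $\{0,1\}^k$, with $w$ proportional to $(2^{-1},\dots,2^{-k})$ and $\gamma=2^{-k}$. This gives an exact copier with $c(aT)\le3+\log(4ak4^k)$ for large $k$. Hence $\kappa(a,\delta)\le2$.

Conversely, let $T$ be a $(k,\delta)$-copier. By Theorem~\ref{thm:info} and independence of the bits, $c(aT)\ge\sum_iI(S_i;aT(S)_i+G_i)$. Thresholding at $a/2$ recovers the bits with average error probability at most $\delta'=\delta+\Pr(G_1>a/2)$. If $\delta'\le1/2$, then Fano's inequality and concavity of the binary entropy $h_2$ give $c(aT)\ge k(\log2-h_2(\delta'))$. Let $a\to\infty$ and $\delta\to0$.
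\end{proof}

There is one obstacle to using a copier on continuous data. A continuous encoder sometimes outputs a value that is not a bit, and one such value could spoil the entire output of the copier. Sharpening the encoder lowers its gain, which may require a longer copier, and so a still sharper encoder. The next lemma avoids this circularity by rounding all coordinates with a gain that does not depend on their number. It is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
For every $\eta>0$ there are $\xi,t\in(0,1)$ and $k_0$ with the following property. For every $k\ge k_0$ and every random vector $V\in\R^k$, there is an FPLF $D:\R^k\to\R^k$ with $c(tD)\le\eta k$ such that, outside an event of probability at most $\eta$, the following holds. If at most $\xi k$ coordinates of $V$ lie outside $\{0,1\}$, then $D(V)\in\{0,1\}^k$, and $D(V)_i=V_i$ whenever $V_i\in\{0,1\}$.
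\end{lemma}

We also use two classical facts.

\begin{proposition}[Covering lemma; see Lemma 3.3 of \cite{ek}]\label{prop:covering}
Let $(X',Z')$ take finitely many values, let $R>I(X';Z')$, and let $\eta>0$. For all large $p$, there is a list of at most $e^{pR}$ sequences of length $p$ in the alphabet of $Z'$ with the following property. With probability at least $1-\eta$ over $p$ independent copies of $X'$, their joint empirical law with some listed sequence is within total variation $\eta$ of the law of $(X',Z')$.
\end{proposition}

\begin{proposition}[Donsker--Varadhan; see Lemma 1.4.3 of \cite{de}]\label{prop:dv}
If $(X,Z)\sim Q$ has marginals $P$ and $Q^Z$, then $I(X;Z)=\sup_s\{\E_Qs-\log\E_{P\otimes Q^Z}e^s\}$, where $s$ ranges over bounded continuous functions. In particular, mutual information is lower semicontinuous under weak convergence.
\end{proposition}

The next lemma contains the two reductions. The second adapts an idea of Agarwal, Sahai and Mitter \cite{asm}: a black box that reproduces a source can be used as a channel for bits.

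\begin{lemma}\label{lem:main}
Let $Q$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For all $\alpha>\kappa I(X;Z)$ and $\lambda,\eps>0$, there are $m$ and an FPLF $F$ on $m$ components with $\dBL(Q_F,Q)<\eps$ and $c(F/\lambda)\le\alpha m$. If $Z$ lies in a box $[-K,K]^{\dout}$, then every output component of $F$ can be taken to lie in that box.
\item[(ii)] For all $\alpha<\kappa I(X;Z)$, there are $\eps,\lambda_0>0$ such that $c(F/\lambda)\ge\alpha m$ for every $\lambda\le\lambda_0$, every $m$, and every FPLF $F$ on $m$ components with $\dBL(Q_F,Q)<\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Upper bound}. Fix $R>I(X;Z)$ with $\kappa R<\alpha$.

\textit{A code for one group of components}. Quantize $X$ and $Z$ separately to finitely-valued $X'$ and $Z'$ that are close to them in probability, keeping $Z'$ in the box if there is one. Then $I(X';Z')<R$. For large $p$, let $r=\lceil pR/\log2\rceil$, so that $\kappa r\log2<\alpha p$. Proposition~\ref{prop:covering} gives measurable maps
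\begin{align*}
\phi_0:(\R^{\din})^p\to\{0,1\}^r,\qquad\psi:\{0,1\}^r\to(\R^{\dout})^p,\qquad\text{with}\quad\dBL(Q_{\psi\circ\phi_0},Q)<\eps/2\,.
\end{align*}
Extend $\psi$ to an FPLF on $\R^r$, clipped to the box if there is one.

\textit{Choosing the gains}. Let $\eta>0$ be small in terms of the quantities fixed so far, and take $\xi,t,k_0$ from Lemma~\ref{lem:round}. There is an FPLF $\phi$ with $\Pr(\phi\ne\phi_0)\le\eta\xi$. Indeed, the fibers of $\phi_0$ contain compact sets of total probability at least $1-\eta\xi$. These are at positive distance from each other, so we can interpolate on a fine triangulation. By Lemma~\ref{lem:rules}(a,d), we may decrease $t$ so that $c(t\phi)\le\eta r$ and $c(t\psi)\le\eta r$.

Let $a=8/(\lambda t^3)$, and take a $(k,\eta)$-copier $T$ with $c(aT)\le(\kappa+\eta)k\log2$. Replacing $T$ by a product of copies of itself, we may assume that $k\ge k_0$ and that $k=rq$ for an integer $q$. Let $m=pq$.

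\textit{Assembling the network}. Let $V=\phi^{\times q}(X_1,\dots,X_m)$, and take $D$ from Lemma~\ref{lem:round}. By Markov's inequality, $V$ has more than $\xi k$ non-binary coordinates with probability at most $\eta$. So on an event $\mathcal E$ of probability at least $1-2\eta$, the vector $D(V)$ is binary and agrees with the binary coordinates of $V$.

Since $D(V)$ need not be uniform, we randomize the copier. For $J\subseteq[k]$, let $\iota_J$ be the isometry that replaces $v_i$ by $1-v_i$ for $i\in J$, and let $T_J=\iota_J\circ T\circ\iota_J$. For any binary $v$ and uniformly random $J$, the vector $T_J(v)$ differs from $v$ in at most $\eta k$ coordinates on average. Hence we can fix $J$ so that the expected number of errors made by $T_J$ on $D(V)$, counted on $\mathcal E$, is at most $\eta k$. Set
\begin{align*}
F=\psi^{\times q}\circ T_J\circ D\circ\phi^{\times q}\,.
\end{align*}

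\textit{Computing the error and the cost}. The expected fraction of the $q$ groups on which $F$ differs from $\psi\circ\phi_0$ is at most $2\eta+\eta\xi+\eta r$. Thus $\dBL(Q_F,Q)<\eps/2+2\eta(r+3)$. The four factors of $F$ have gains $t,a,t,t$, and $at^3/8=1/\lambda$. So Lemma~\ref{lem:rules} gives
\begin{align*}
c(F/\lambda)\le\big(3\eta+(\kappa+\eta)\log2\big)\,rq\,.
\end{align*}
For small enough $\eta$, the distance is below $\eps$ and the cost is below $\alpha pq=\alpha m$.

\medskip
\textbf{Lower bound}. We may assume $\alpha>0$. Fix $0<R<I(X;Z)$ and $a,\delta,\eta>0$ with $\kappa(a,\delta)R-4\eta\ge\alpha$. We will turn $F$ into a copier. None of the constants chosen below depends on $m$ or $F$.

\textit{A score function}. Every bounded continuous function is a pointwise limit of uniformly bounded FPLFs. So the supremum in Proposition~\ref{prop:dv} may be restricted to bounded FPLFs. After adding a constant, we obtain a bounded FPLF $s$ and a number $\zeta>0$ with
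\begin{align}\label{eq:score}
\E_Qs>R+3\zeta\qquad\text{and}\qquad\E_{P\otimes Q^Z}\,e^s<1\,.
\end{align}
The functions $s$ and $z\mapsto\E\,e^{s(X,z)}$ are bounded and Lipschitz. Hence there is $\eps>0$ such that \eqref{eq:score} also holds for $Q_F$ whenever $\dBL(Q_F,Q)<\eps$. Fix such an $F$.

\textit{A random copier}. Choose an integer $p\ge1/\zeta$ with
\begin{align}\label{eq:blocklength}
\frac{\|s\|_\infty^2}{p\zeta^2}+2e^{-p\zeta}\le\frac\delta3\,,
\end{align}
and let $r=\lceil pR/\log2\rceil$. Draw independent samples $x_{i,w,j}\sim P$ for $i\in[m]$, $w\in\{0,1\}^r$ and $j\in[p]$. Draw also independent uniform permutations $\pi_1,\dots,\pi_p$ of $[m]$. On input $(w_1,\dots,w_m)\in\{0,1\}^{rm}$, run $p$ copies of $F$. Copy $j$ receives $x_{i,w_i,j}$ in position $\pi_j(i)$, and we call its output in that position $z_{i,j}$. With $\rho(u)=\sigma(u)-\sigma(u-1)$, output
\begin{align*}
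\hat w_i=\sum_{w\in\{0,1\}^r}w\,\rho\big(S_{i,w}-p(R+\zeta)\big),\qquad\text{where}\quad S_{i,w}=\sum_{j=1}^ps(x_{i,w,j},z_{i,j})\,.
\end{align*}

\textit{Its error}. Fix the input and an index $i$. The vectors fed to the copies of $F$ are i.i.d.\ with law $P^{\otimes m}$, and are independent of the permutations. So the pairs $(x_{i,w_i,j},z_{i,j})$, $j\in[p]$, are i.i.d.\ with law $Q_F$. By \eqref{eq:score} and Chebyshev's inequality,
\begin{align*}
\Pr\big(S_{i,w_i}<p(R+\zeta)+1\big)\le\|s\|_\infty^2/(p\zeta^2)\,.
\end{align*}
For $w\ne w_i$, the samples $x_{i,w,j}$ are never fed to $F$, so the pairs $(x_{i,w,j},z_{i,j})$ are i.i.d.\ with law $P\otimes Q_F^Z$. Then $\E\,e^{S_{i,w}}\le1$, and
\begin{align*}
\Pr\big(S_{i,w}>p(R+\zeta)\text{ for some }w\ne w_i\big)\le2^re^{-p(R+\zeta)}\le2e^{-p\zeta}\,.
\end{align*}
By \eqref{eq:blocklength}, $\Pr(\hat w_i\ne w_i)\le\delta/3$.

\textit{Its cost}. The decoder $(z_{i,j})_j\mapsto\hat w_i$ is obtained from one fixed FPLF by fixing the inputs $(x_{i,w,j})_{w,j}$. The encoder is
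\begin{align*}
w_i\mapsto\sum_w(x_{i,w,j})_{j\in[p]}\;\sigma\big(1-d_H(w_i,w)\big)\,,
\end{align*}
where the Hamming distance $d_H(\cdot,w)$ is extended affinely from the cube. This is a plain network with two matrices. The first is fixed, and the nuclear norm of the second has finite expectation. By Lemma~\ref{lem:rules}(a,d), we can therefore choose a gain $t>0$ at which each decoder costs at most $\eta$, and the cost bound for each encoder has expectation at most $\eta$.

By Markov's inequality, with probability at least $1/3$ the construction is an $(rm,\delta)$-copier $T$ whose encoders cost at most $3\eta m$ in total. Fix such an outcome. Permuting coordinates is free, so
\begin{align*}
c\Big(\frac{t^2}{4\lambda}T\Big)\le p\,c(F/\lambda)+4\eta m\,.
\end{align*}
If $\lambda\le\lambda_0:=t^2/(4a)$, the left side is at least $\kappa(a,\delta)\,rm\log2\ge\kappa(a,\delta)\,pRm$. Dividing by $p$ gives $c(F/\lambda)\ge\alpha m$.
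\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rescale}, and because the limit over $m$ is an infimum,
\begin{align*}
\bar c_\lambda(Q)/\lambda=\sup_{\eps>0}\,\inf\{c(F/\lambda)/m: m\ge1,\ \dBL(Q_F,Q)<\eps\}\,.
\end{align*}
So Lemmas~\ref{lem:kappa} and~\ref{lem:main} give \eqref{eq:main} and the upper bound in \eqref{eq:main-fixed}. For the lower bound in \eqref{eq:main-fixed}, write $Z_i=f_\theta(X_1,\dots,X_m)_i$. By Theorem~\ref{thm:info}, independence of the $X_i$, and convexity of mutual information in the channel,
\begin{align*}
C_\lambda(\theta)/\lambda\ge\sum_{i=1}^mI(X_i;Z_i+\lambda G)\ge m\,I(X_U;Z_U+\lambda G)\,.
\end{align*}
As $\eps\to0$, the law of $(X_U,Z_U+\lambda G)$ converges weakly to that of $(X,Z+\lambda G)$. Lower semicontinuity completes the proof.
\end{proof}

\section{General data distributions and sample complexity}\label{sec:general}

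We now drop the assumption of independent components, and take no limit in $\lambda$ or in the dimension.

\subsection{Entropy bounds for an arbitrary distribution}

Let $X$ be any random vector with $\|X\|\le1$, and let $g$ be a target function. The cost of approximating $g$ is
\begin{align*}
c_\lambda(g;\eps,\delta)=\inf\big\{C_\lambda(\theta):\Pr(\|f_\theta(X)-g(X)\|>\eps)\le\delta\big\}\,.
\end{align*}

\begin{definition}[Output entropy]
$H_{\eps,\delta}(g)$ is the logarithm of the least number of closed balls of radius $\eps$ whose union contains $g(X)$ with probability at least $1-\delta$.
\end{definition}

\begin{theorem}[Cost sandwiched by output entropies]\label{thm:oneshot}
Let $g$ be a plain network with $k$ matrices, the product of whose nuclear norms is at most $\Pi$, where $\Pi\ge1$. For $0<2\lambda\le\eps\le1$ and $0<\delta<1$,
\begin{align*}
\frac34H_{2\eps,\delta}(g)-2\le\frac{c_\lambda(g;\eps,\delta)}{\lambda}\le6H_{\eps/2,\delta/2}(g)+k+13+\log\frac{\Pi^3\dout}{\lambda\delta\eps^2}\,.
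\end{align*}
\end{theorem}

Fix $\lambda,\eps,\delta$. For a target of bounded depth whose size and weights are polynomial in the dimension $d$, the additive terms are $O(\log d)$, while the entropies can be of order $d$.

\begin{proof}
\textbf{Lower bound}. Cover the image of an admissible $f_\theta$ as in Corollary~\ref{cor:cover}. The concentric balls of radius $2\eps$ contain $g(X)$ with probability at least $1-\delta$.

\textbf{Upper bound}. After a translation, $g(0)=0$ and $\|g(X)\|\le\Pi$. Let $y_1,\dots,y_M$ be the centers of an optimal cover for $H_{\eps/2,\delta/2}(g)$, so $\|y_j\|\le2\Pi$. We may assume $M\ge2$. The network will find a nearby center and look it up in a table.

\textit{Selecting a center}. We break ties at random, as in the isolation lemma \cite{mvv}. Let $s_j(y)=\|y-y_j\|^2+\xi_j$, with the $\xi_j$ independent and uniform on $[0,\eps^2/2]$. If $y$ is within $\eps/2$ of some center, then it is within $\eps$ of the center with the smallest score. Let $\gamma=\delta\eps^2/(4M)$. For fixed $y$ and $j$, the probability that $0\le\min_{i\ne j}s_i-s_j<\gamma$ is at most $2\gamma/\eps^2=\delta/(2M)$. So we can fix the $\xi_j$ such that, with probability at least $1-\delta/2$, the two smallest scores of $g(X)$ differ by at least $\gamma$. On this event,
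\begin{align*}
\phi(y)=\sum_{j=1}^M\frac jM\,\sigma\Big(1-\sum_{i\ne j}\sigma\Big(\frac{s_j(y)-s_i(y)}{\gamma}\Big)\Big)
\end{align*}
takes the value $j/M$ at $y=g(X)$, where $j$ has the smallest score.

\textit{Computing the total cost}. Each $s_j-s_i$ is affine, with gradient of norm at most $8\Pi$. So $\phi$ is a plain network whose three matrices have nuclear norms at most $8\Pi M\sqrt{\dout}/\gamma$, $M^{3/2}$ and $M^{1/2}$. The product of these bounds is $\Pi'=32\Pi M^4\sqrt{\dout}/(\delta\eps^2)$. Apply Lemma~\ref{lem:table} to the table $j/M\mapsto y_j$ with $a=4\Pi\Pi'/\lambda$, and call the resulting function $a\psi$. Then $\psi\circ\phi\circ g$ is within $\eps$ of $g$ with probability at least $1-\delta$. By Lemma~\ref{lem:rules},
\begin{align*}
c(\psi\circ\phi\circ g/\lambda)\le c(g/\Pi)+c(\phi/\Pi')+c(a\psi)\le k+6+\log\frac{1024\,M^6\,\Pi^3\dout}{\lambda\delta\eps^2}\,.
\end{align*}
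Since $\log1024<7$, the claim follows from \eqref{eq:rescale}.
\end{proof}

\subsection{Exponential sample complexity}

Jacot \cite{jacot1} observed that, on a fixed dataset, sufficiently deep fully-connected networks underestimate the rank of the target. For ResNets, the information inequality turns this effect into a lower bound on the test error, which already holds at standard weight decay and logarithmic depth.

\begin{theorem}[A trained ResNet transmits logarithmically many bits]\label{thm:samples}
Let $(x_i,y_i)_{i\in[N]}$ be a dataset with $\|x_i-x_j\|\ge\Delta$ for $i\ne j$ and $\|y_i\|\le K$. Let $\lambda,\beta>0$, and put
\begin{align*}
B=\max\Big(1,\frac{4N^3K\sqrt{\din\dout}}{\lambda\Delta}\Big),\qquad J=3+2\log B\,.
\end{align*}
Fix any $L\ge2+\log B$ and $n\ge\max(N,\dout+1)$. Suppose that $\theta$ minimizes $\sum_i\|f_\theta(x_i)-y_i\|^2+\frac\beta\lambda C_\lambda(\theta)$ over networks of this size, up to an additive error $\beta$. Then $I(X;f_\theta(X)+\lambda G)\le J$ for every test input $X$ with $\Cov(X)\preceq\Id$. Consequently, if $\din=\dout$, $X$ is standard Gaussian, and $A$ is any orthogonal projection of rank $k$, then
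\begin{align}\label{eq:test}
\E\|f_\theta(X)-AX\|^2\ge k-2J-2\lambda\sqrt{2kJ}\,.
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:table} with $a=1/\lambda$, and by \eqref{eq:rescale}, some network of this size has zero training loss and $C_\lambda/\lambda\le2+2\log B$. Hence $C_\lambda(\theta)/\lambda\le J$, and Theorem~\ref{thm:info} gives the first claim.

Let $O=f_\theta(X)+\lambda G$. A law with mean $v$ has Kullback--Leibler divergence at least $\|v\|^2/2$ from the standard Gaussian. So $\E\|\E[X\mid O]\|^2\le2I(X;O)\le2J$. With $u^2=\E\|Af_\theta(X)\|^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E\langle Af_\theta(X),AX\rangle=\E\langle AO,\E[X\mid O]\rangle\le(u+\lambda\sqrt k)\sqrt{2J}\,.
\end{align*}
The test error is at least $\E\|Af_\theta(X)-AX\|^2\ge k+u^2-2(u+\lambda\sqrt k)\sqrt{2J}$. Minimizing over $u$ proves \eqref{eq:test}.
\end{proof}

Suppose that the $x_i$ are independent standard Gaussian vectors in $\R^d$, that $y_i=Ax_i$, and that $\lambda\le1$. With probability at least $1-\delta$ we can take $\Delta=\delta/N^2$, by a union bound on the first coordinates, and $K^2=2Nd/\delta$, by Markov's inequality. Then $J=O(\log(2Nd/(\lambda\delta)))$. Now take $A=\Id$, and fix $\lambda$ and $\delta$. With $N=e^{o(d)}$ noiseless samples, \eqref{eq:test} shows that the test error is at least $(1-o(1))d$, which is asymptotically the error of predicting zero. Reaching error $d/2$ requires $e^{\Omega(d)}$ samples, for every strength $\beta$ of the weight decay. Linear regression recovers the same target from $d$ samples.

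\appendix

\section{Deferred proof of Lemma~\ref{lem:round}}\label{app:round}

We mark the ambiguous coordinates with a very sharp test, and erase them. The test has a small gain, but the vector of marks is sparse, so a lookup table amplifies it cheaply. Choose $0<\xi<1/2$ with $3h_2(\xi)\le\eta/3$. Recall that $\rho(u)=\sigma(u)-\sigma(u-1)$. The constants in $O(\cdot)$ below are absolute.

\textit{Marking}. Let $e(v)=\min(v,1-v)=\frac12-\sigma(v-\frac12)-\sigma(\frac12-v)$. Divide $[0,1/3]$ into $k^2$ equal intervals. By averaging, the interior $(\tau,\tau+1/(3k^2))$ of one of them contains one of $e(V_1),\dots,e(V_k)$ with probability at most $1/k$. This is the exceptional event, and $1/k\le\eta$ for large $k$. Let
\begin{align*}
\mu(v)=\rho\big(3k^2(e(v)-\tau)\big)\,.
\end{align*}
Outside the exceptional event, every $\mu(V_i)$ is binary. It equals $0$ if $V_i\in\{0,1\}$, and it equals $1$ if $V_i\in(1/3,2/3)$. The function $\mu$ is a plain network with three matrices, the product of whose nuclear norms is $O(k^2)$. By Lemma~\ref{lem:rules}(b,d), $c(k^{-5}\mu^{\times k})=O(1)$.

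\textit{Amplifying the marks}. There are at most $e^{kh_2(\xi)}$ binary vectors with at most $\xi k$ ones. Lemma~\ref{lem:table}, with $\Delta=1$, gives an FPLF $\Lambda$ that fixes all of them and satisfies $c(2k^5\Lambda)\le3kh_2(\xi)+O(\log k)$. By Lemma~\ref{lem:rules}(c), the map $\Gamma=\Lambda\circ\mu^{\times k}$ has $c(\Gamma)\le\eta k/3+O(\log k)$.

\textit{Erasing}. Let $\omega(v,u)=\sigma(\rho(3v-1)-u)$, and define $D(v)_i=\omega(v_i,\Gamma(v)_i)$. Suppose that the exceptional event does not occur, and that $V$ has at most $\xi k$ non-binary coordinates. Then $\Gamma(V)_i=\mu(V_i)$ for all $i$. If $\mu(V_i)=1$, then $D(V)_i=0$. If $\mu(V_i)=0$, then $V_i\notin(1/3,2/3)$, so $D(V)_i=\rho(3V_i-1)$ is binary. In particular, $D(V)_i=V_i$ when $V_i$ is binary.

\textit{Computing the total cost}. Let $\chi(v)=(v,v)$ for $v\in\R$. Up to permutations of coordinates,
\begin{align*}
D=\omega^{\times k}\circ(\id^{\times k}\times\Gamma)\circ\chi^{\times k}\,.
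\end{align*}
By Lemma~\ref{lem:rules}(d), there is $s\in(0,1]$, depending only on $\eta$, with $c(s\omega)+c(s\,\id)+c(s\chi)\le\eta/3$. For $t=s^3/4$, Lemma~\ref{lem:rules} gives $c(tD)\le2\eta k/3+O(\log k)$. This is at most $\eta k$ for large $k$. \qed

\section{Deferred proof of Corollary~\ref{cor:ib}}\label{app:ib}

For a law $Q$ of $(X,Z)$ with $X\sim P$, draw $Y$ from its conditional law given $X$, independently of $Z$. Let $\cR(Q)=\E\,\cL(Z,Y)$ and $I(Q)=I(X;Z)$. By \eqref{eq:rescale}, the quantity inside the limits in \eqref{eq:ib} is
\begin{align*}
\inf_F\big\{\cR(Q_F)+\beta\,c(F/\lambda)/m\big\}\,.
\end{align*}
After multiplication by $m$, this is finite and subadditive in $m$, by Lemma~\ref{lem:rules}(b). So its limit over $m$ is its infimum over $m$. That infimum is monotone in $\lambda$ and bounded, so the left side of \eqref{eq:ib} exists. Call it $v$.

\textit{Clipping}. For every $\eta>0$ there is an FPLF $\gamma$, with values in a box, such that $\cR(Q^\gamma)\le\cR(Q)+\eta$ for all $Q$. Here $Q^\gamma$ is the law of $(X,\gamma(Z))$. For the squared loss, clip each coordinate to $[-K,K]$, which adds at most $\E\,\mathrm{dist}(Y,[-K,K]^{\dout})^2$. For cross-entropy, let $\gamma(z)_j=\max(z_j-\max_iz_i,-K)$, which adds at most $\dout e^{-K}$. In both cases we take $K$ large.

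The laws with $X\sim P$ and with $Z$ in a fixed box form a weakly compact set, on which $\cR$ is continuous. Indeed, for both losses $\cR(Q)$ equals $\E\,\varphi(Z)-\E\langle Z,\mu(X)\rangle$ plus a constant, with $\varphi$ continuous and $\mu\in L^1(P)$. Continuity follows by approximating $\mu$ in $L^1(P)$ by bounded continuous functions.

\textbf{Upper bound}. Let $I(Q)<\infty$. Then $I(Q^\gamma)\le I(Q)$. Apply Lemma~\ref{lem:main}(i) to $Q^\gamma$ with $\eps\to0$, and use the continuity of $\cR$. This gives $v\le\cR(Q)+\eta+\kappa\beta I(Q)$, and $\eta$ is arbitrary.

\textbf{Lower bound}. Take $\lambda_j\to0$ and FPLFs $F_j$ on $m_j$ components with $\cR(Q_{F_j})+\beta\,c(F_j/\lambda_j)/m_j\to v$. Choose $t>0$ with $c(t\gamma)\le\eta$, and let $F_j'=\gamma^{\times m_j}\circ F_j$ and $\lambda_j'=2\lambda_j/t$. By Lemma~\ref{lem:rules}, $c(F_j'/\lambda_j')\le c(F_j/\lambda_j)+\eta m_j$. Along a subsequence, $Q_{F_j'}$ converges to some law $Q'$. Lemma~\ref{lem:main}(ii) and the continuity of $\cR$ give $v\ge\cR(Q')+\kappa\beta I(Q')-(1+\beta)\eta$. This proves \eqref{eq:ib}.

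\textit{Limit points}. Suppose in addition that $Q_{F_j}\to Q$. Then $\cR(Q^\gamma)\le\liminf_j\cR(Q_{F_j})+\eta$. As $K\to\infty$, we have $\eta\to0$ and $\cL(\gamma(z),y)\to\cL(z,y)$, so Fatou's lemma gives $\cR(Q)\le\liminf_j\cR(Q_{F_j})$. Together with Lemma~\ref{lem:main}(ii), this shows that $\cR(Q)+\kappa\beta I(Q)\le v$. So $Q$ is a minimizer.

\textit{Cross-entropy}. We always have $\E\,\cL(Z,Y)\ge H(Y\mid Z)=H(Y)-I(Z;Y)$. Conversely, given $T$, let $Z_j=\log(\Pr(Y=j\mid T)+\eta)$. Then $I(X;Z)\le I(X;T)$ and $\E\,\cL(Z,Y)\le H(Y\mid T)+\eta\,\dout$. Letting $\eta\to0$ proves \eqref{eq:tishby}. \qed

\end{document}
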